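\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bfSigma}{\mathbf{\Sigma}}
\newcommand{\bfOmega}{\mathbf{\Omega}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfe}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

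\begin{document}
\title{Sharp limits of adaptive subsampling for linear contrasts in high-dimensional regression with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent How many entries of a data matrix must be read to estimate one regression coefficient? We consider $p$ predictors whose unknown covariance matrix has eigenvalues in a fixed interval $[1,L]$, a regression parameter of norm at most one, and at least $p/\log p$ observations. Entries may be selected one by one, in a fully adaptive way. For a budget of $p^\alpha$ entries, where $1<\alpha<2$ and $1/(2-\alpha)$ is not an integer, we prove that the minimax absolute error converges to $1/T_k\big(\frac{L+1}{L-1}\big)$. Here $T_k$ is the Chebyshev polynomial of degree $k=\lceil 1/(2-\alpha)\rceil$. Uniform subsampling of observations loses exactly one degree for a single coefficient, but it is optimal for a contrast spread evenly over all coordinates. For every normalized contrast, uniformly consistent estimation is possible if and only if the budget is at least $p^{2-o(1)}$, even with infinitely many observations to choose from. The lower bounds hold for Gaussian data, and the upper bounds need only bounded fourth moments. The main tool is a second moment inequality for adaptively selected data.
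\end{abstract}

MSC2020 subject classifications: Primary 62J05, 62C20; secondary 62L05, 68Q17.

\section{Introduction}

Subsampling is used in regression because processing all of the data can be too expensive. Much of its theory concerns the choice of observations and the distribution of the resulting estimator; see, for example, \cite{MMY} and \cite{WYS}. In high-dimensional linear models, \cite{LDD} recently proved central limit theorems for linear contrasts of a ridge estimator fitted to a uniform subsample. Their test requires an identity covariance matrix and a vanishing signal. For other covariance matrices, their limit theorem is centered at a shrunken version of the contrast. Two basic questions remain. How much can any subsampling scheme save if the covariance matrix is unknown and the signal does not vanish? And is uniform subsampling the best use of a given budget?

We answer these questions in the minimax sense, for a regression parameter in the unit ball of $\R^p$ and a covariance matrix with eigenvalues in a fixed interval. A procedure pays one unit for each entry of the data matrix that it reads, and all computation is free. It may read parts of rows, screen variables, use pilot estimates and return to earlier observations. A lower bound in this model is therefore also a lower bound on running time. We obtain the following results.
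\begin{itemize}
\item Without sparsity assumptions, no procedure that reads $p^{2-\zeta}$ entries, with $\zeta>0$ fixed, is uniformly consistent for a prescribed normalized contrast or for the error variance. This holds for Gaussian data and any number of available observations (Theorem~\ref{thm_lower} and Corollary~\ref{cor_consistency}).
\item For contrasts whose nonzero entries have equal modulus, we determine the limit of the minimax error for a budget of $p^\alpha$ entries, $1<\alpha<2$, except at a discrete set of exponents. The limit is a step function of $\alpha$, and we locate each jump up to a power of $\log p$ (Theorems~\ref{thm_lower} and~\ref{thm_upper}, Corollary~\ref{cor_staircase}).
\item Away from the jumps, uniform subsampling is optimal for contrasts spread evenly over all coordinates. For a single coefficient it is strictly suboptimal, and we construct an optimal procedure whose running time is linear in the budget (Theorem~\ref{thm_upper} and Corollary~\ref{cor_staircase}).
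\end{itemize}
The upper bounds assume that at least $p/\log p$ observations are available, which includes the proportional regime.

\subsection{Overview of the main results}

Consider independent observations from the linear model
\[
Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $\|\beta_0\|\le1$ and the covariance matrix of $X_i\in\R^p$ satisfies $\bfI_p\preceq\bfSigma\preceq L\bfI_p$ for a fixed $L>1$. The target is $c^\top\beta_0$ for a given unit vector $c$. Let $T_k$ be the Chebyshev polynomial of the first kind of degree $k$, and put
\begin{align}\label{eq_rho}
\rho_k=\frac{1}{T_k\big(\frac{L+1}{L-1}\big)}.
\end{align}
These numbers decrease geometrically to zero. Suppose that $m=p^\alpha$ entries may be read, where
\[
2-\frac1{k-1}<\alpha<2-\frac1k
\]
for an integer $k\ge2$. Under the assumptions of Section~\ref{sec_results}, the minimax absolute error has the following limits as $p\to\infty$.
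\begin{center}
\begin{tabular}{lcc}
\hline
contrast & uniform subsampling & all adaptive procedures\\
\hline
$c=(1,0,\ldots,0)^\top$ & $\rho_{k-1}$ & $\rho_k$\\
$c=p^{-1/2}(1,\ldots,1)^\top$ & $\rho_{k-1}$ & $\rho_{k-1}$\\
\hline
\end{tabular}
\end{center}
For example, if $L=4$ and $\alpha=1.6$, the two limits for a single coefficient are $9/41\approx0.22$ and $27/365\approx0.07$. The obstruction is the unknown covariance matrix. If $\bfSigma$ is known, a subsample average of $c^\top\bfSigma^{-1}X_iY_i$ is consistent as soon as $m/p\to\infty$.

For the lower bound, we link $c^\top X_i$ to $Y_i$ through a chain of hidden random directions. Information on the sign of $c^\top\beta_0$ is then carried by long paths in the bipartite graph of the entries that have been read. Two difficulties arise. First, this graph depends on the data. Lemma~\ref{lem_adaptive} shows that, for binary data, second moment bounds for fixed designs remain valid for adaptive designs if the signal is inflated by a logarithmic factor. Second, short paths that return to their starting point can make the second moment diverge, although they say nothing about the sign. We therefore replace the chain by about $p/\log p$ parallel chains, each weakly attached at its ends, and reverse their signs one at a time.

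For the upper bound, we approximate $\bfSigma^{-1}$ by a polynomial in $\bfSigma$. Each multiplication by $\bfSigma$ is replaced by an unbiased estimate that is sparse, so that the next multiplication requires only a few complete columns.

\subsection{Related work}

If the covariance matrix is known, regularized estimators can be debiased without sparsity; see \cite{BZ} for Gaussian designs. The cost of an unknown covariance matrix has been studied for completely observed data. \cite{VG} proved that the proportion of explained variation cannot be estimated consistently when $p$ is polynomially larger than $n$. \cite{KV} estimated the explained variance by polynomial approximation of $\bfSigma^{-1}$ and gave lower bounds for the required sample size. \cite{CLM} used polynomial approximation for single coefficients. Our estimator based on complete rows is a version of this method, and we include it as a benchmark.

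Regression with a charge for each attribute was studied by \cite{CSS} and \cite{HK}, whose aim is prediction. \cite{CLS} considered adaptive selection of entries for the detection of sparse correlations. We are not aware of an earlier lower bound that is superlinear in $p$ for estimating one coefficient to constant accuracy from adaptively selected entries.

Three lines of work are especially close to ours. The first is \cite{Lu}, who determined the minimax rate for a linear contrast with unknown covariance when all data are observed and $p/n$ stays in a compact subset of $(1,\infty)$. His Remark~3.8 suggests that consistency with complete rows requires $n\ge p^{1-o(1)}$, in agreement with our results for uniform subsampling. Such bounds do not settle our problem. A procedure with budget $m$ can visit $m$ different rows, so they yield only $m\ge p^{1-o(1)}$.

The second is the query complexity of the Forrelation problem of \cite{AA}, where exponents of the form $1-1/k$ were established by \cite{BS} and \cite{SSW}, following \cite{Tal}. Lemma~\ref{lem_adaptive} is a weighted, self-normalized relative of the Fourier bounds for decision trees used there, and \cite{GTW} used martingales for bounds of this kind. Splitting a distribution into many small increments is an idea of \cite{RT} and the work they build on. \cite{MS} combined Forrelation with tridiagonal matrices obtained from polynomial approximation, in order to bound the cost of computing entries of matrix functions. Lemma~\ref{lem_jacobi} is a construction of the same type. In our problem the queried matrix must consist of independent Gaussian rows, and their covariance matrix cannot be queried.

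The third is the algorithm of \cite{BGGS} for Forrelation, which repeatedly sparsifies a vector by importance sampling. We follow this scheme, but the vector to be sparsified is unknown and must be estimated at the same time. For this we use random precision levels, in the spirit of \cite{AKO} and \cite{RG}.

\section{Theoretical Results}\label{sec_results}

We write $v(j)$ for the $j$-th coordinate of a vector $v$, $\|v\|$ for its Euclidean norm and $\|v\|_0$ for the number of its nonzero coordinates. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$. The rows $W_i=(X_i^\top,Y_i)^\top\in\R^{p+1}$ of the data matrix are independent copies of $(X^\top,Y)^\top$. We fix constants $L>1$, $\bar\sigma^2>0$ and $M\ge3(L+\bar\sigma^2)^2$.
\medskip

\textbf{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{ass_size} We have $p\to\infty$, and the number of available rows satisfies $p/\log p\le n\le\infty$. The contrast $c=c_p\in\R^p$ is a deterministic unit vector.
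\item\label{ass_cov} The matrix $\bfSigma=\E[XX^\top]$ satisfies $\bfI_p\preceq\bfSigma\preceq L\bfI_p$, and $\beta_0=\bfSigma^{-1}\E[XY]$ satisfies $\|\beta_0\|\le1$.
\item\label{ass_mom} We have $\E[Y^4]\le M$, and $\E[(v^\top X)^4]\le M$ for all unit vectors $v$.
\item\label{ass_gauss} The vector $(X^\top,Y)^\top$ is centered Gaussian, and $\sigma_\varepsilon^2=\Var(Y-X^\top\beta_0)\le\bar\sigma^2$.
\end{enumerate}
Let $\mathcal P$ be the class of distributions satisfying \ref{ass_cov} and \ref{ass_mom}. Let $\mathcal G\subset\mathcal P$ be the class satisfying \ref{ass_cov} and \ref{ass_gauss}.

A \emph{procedure with budget $m$} selects at most $m$ positions $(i,j)$ one after another and observes the entries $W_i(j)$. Each position, and the final output, is a measurable function of an independent random seed and the entries seen so far. A \emph{row procedure with budget $m$} reads at most $m/(p+1)$ complete rows and nothing else. As the rows are independent and identically distributed, this amounts to applying an arbitrary estimator to a uniform subsample. For $\mathcal F\in\{\mathcal G,\mathcal P\}$, define
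\[
\mathcal R(m,c,\mathcal F)=\inf_{\hat\theta}\,\sup_{\mathcal F}\,\E|\hat\theta-c^\top\beta_0|,
\]
where the infimum runs over all procedures with budget $m$. Define $\mathcal R_{\mathrm{row}}$ in the same way for row procedures. The critical budgets are
\begin{align}\label{eq_mk}
m_k(s)=\max\Big\{p^{2-1/k},\ \big(s\,p^{2k}\big)^{1/(k+1)}\Big\},\qquad k\ge1,\quad 1\le s\le p.
\end{align}
They increase in $s$ from $m_k(1)=p^{2-1/k}$ to $m_k(p)=p^{2-1/(k+1)}$.

\subsection{Lower bounds for adaptive procedures}

Below the $k$-th critical budget, the sign of a contrast of size smaller than $\rho_k$ cannot be determined better than by guessing.

\begin{theorem}\label{thm_lower}
Let \ref{ass_size} hold, and fix an integer $k\ge1$ and $\Delta\in(0,\rho_k)$. Consider either
\begin{enumerate}[label=(\alph*)]
\item all procedures with budget $m\le m_k(\|c\|_\infty^{-2})/(\log p)^{11}$, or
\item all row procedures with budget $m\le p^{2-1/(k+1)}/(\log p)^{11}$.
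\end{enumerate}
Then, with the infimum taken over tests $\varphi$ computed by these procedures,
\[
\inf_\varphi\Big\{\sup_{\mathcal G:\ c^\top\beta_0\le-\Delta}\E[\varphi]+\sup_{\mathcal G:\ c^\top\beta_0\ge\Delta}\E[1-\varphi]\Big\}\to1.
\]
Moreover, $\liminf\mathcal R(m,c,\mathcal G)\ge\rho_k$ in case (a), and $\liminf\mathcal R_{\mathrm{row}}(m,c,\mathcal G)\ge\rho_k$ in case (b).
\end{theorem}

\subsection{Matching upper bounds and the minimax error}

\begin{theorem}\label{thm_upper}
Let \ref{ass_size} hold and fix an integer $k$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $k\ge1$ and $m\ge m_k(\|c\|_1^2)(\log p)^7$, or
\item $k\ge0$ and $m\ge p^{2-1/(k+1)}(\log p)^2$.
\end{enumerate}
Then, for large $p$, there is a procedure with budget $m$ that uses $O(m)$ arithmetic operations and satisfies
\[
\sup_{\mathcal P}\E\big[\big(|\hat\theta-c^\top\beta_0|-\rho_{k+1}\big)_+\big]\le\frac{C}{\sqrt{\log p}},
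\]
where $C$ depends only on $k$, $L$ and $M$. In case (b), it is a row procedure.
\end{theorem}

In particular, the interval with endpoints $\hat\theta\pm\{\rho_{k+1}+(\log p)^{-1/4}\}$ covers $c^\top\beta_0$ with probability tending to one, uniformly over $\mathcal P$.

If $c$ has $s$ nonzero entries of equal modulus, then $\|c\|_1^2=\|c\|_\infty^{-2}=s$. The two theorems then show that the minimax error falls from at least $\rho_k-o(1)$ to at most $\rho_{k+1}+o(1)$ within a polylogarithmic window around $m_k(s)$.

\begin{corollary}\label{cor_staircase}
Let \ref{ass_size} hold, let $\mathcal F\in\{\mathcal G,\mathcal P\}$, and let $m=p^{\alpha+o(1)}$ with $1<\alpha<2$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $c$ has $s=p^{\nu+o(1)}$ nonzero entries of equal modulus, where $0\le\nu\le1$. If
\[
x=\frac{\min\{1,\alpha-\nu\}}{2-\alpha}
\]
is not an integer, then $\mathcal R(m,c,\mathcal F)\to\rho_{\lceil x\rceil}$.
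\item If $y=(\alpha-1)/(2-\alpha)$ is not an integer, then for every sequence of unit vectors $c$,
\[
\mathcal R_{\mathrm{row}}(m,c,\mathcal F)\to\rho_{\lceil y\rceil}
\qquad\text{and}\qquad
\liminf\mathcal R(m,c,\mathcal F)\ge\rho_{\lceil y\rceil+1}.
\]
\end{enumerate}
\end{corollary}

Thus, away from the exceptional exponents, adaptive selection of entries gains at most one Chebyshev degree over uniform subsampling. In the setting of part (a), it gains one degree if $\nu\le\alpha-1$ and none if $\nu=1$.

\begin{corollary}\label{cor_consistency}
Let \ref{ass_size} hold.
\begin{enumerate}[label=(\alph*)]
\item For $\mathcal F\in\{\mathcal G,\mathcal P\}$, we have $\mathcal R(m,c,\mathcal F)\to0$ if and only if $\liminf\log m/\log p\ge2$.
\item If $m\le p^{2-\zeta}$ for a fixed $\zeta>0$, then $\liminf\inf_{\hat\sigma^2}\sup_{\mathcal G}\E|\hat\sigma^2-\sigma_\varepsilon^2|>0$, where the infimum runs over all procedures with budget $m$.
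\end{enumerate}
\end{corollary}

\begin{remark}
The corollaries remain true if only the expected number of entries read is bounded by $m$, as under Bernoulli sampling. Indeed, we may project the output onto the bounded range of the target, and stopping after $m\log p$ entries changes it with probability at most $1/\log p$. The integer $k$ is fixed throughout. We do not determine the minimax error inside the polylogarithmic windows, or its rate of decay when $m=p^{2-o(1)}$.
\end{remark}

\section{Proofs}

Throughout, $p$ is sufficiently large. The letter $C$ denotes constants that depend only on $k$, $L$, $M$ and, in the lower bound, on $\bar\sigma^2$ and $\Delta$.

\subsection{Proof of Theorem \ref{thm_lower}}\label{sec_proof_lower}

The \emph{transcript} of a procedure consists of its seed, the selected positions and the observed values. We may number the rows in the order of their first use, so that only the first $m$ rows are visited. In both cases of the theorem, $m\le p^{2-1/(k+1)}$. Put
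\[
(h,s_*)=\begin{cases}
(k-1,\ p/3)&\text{in case (a), if } m_k(\|c\|_\infty^{-2})=p^{2-1/k},\\
(k,\ \|c\|_\infty^{-2})&\text{in case (a) otherwise},\\
(k,\ p)&\text{in case (b)}.
\end{cases}
\]
The integer $h$ will be the number of hidden directions in a chain. By \eqref{eq_mk} and the bound on the budget,
\begin{align}\label{eq_budget}
\frac{m}{s_*}\Big(\frac m{p^2}\Big)^h\le3(\log p)^{-11(h+1)}.
\end{align}

We next define orthonormal vectors $v_l\in\R^{p+1}$ for $l=0$ and $h<l\le k+1$. Let $v_0=(c^\top,0)^\top$ and $v_{k+1}=(0,\ldots,0,1)^\top$. If $h=k-1$, let $v_k=(u^\top,0)^\top$, where $u$ is a unit vector with $u^\top c=0$ and $\|u\|_\infty^2\le3/p$. To obtain $u$, form $\lfloor p/2\rfloor$ disjoint pairs of coordinates, choose on each pair a unit vector orthogonal to the restriction of $c$, and normalize their sum. In all three cases, every set $I$ of positions that the procedure can read satisfies
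\begin{align}\label{eq_ends}
\min\Big\{\sum_{(i,j)\in I}v_0(j)^2,\ \sum_{(i,j)\in I}v_{h+1}(j)^2\Big\}\le\frac m{s_*}.
\end{align}

Take $\bfJ$, $b$ and $L'$ from Lemma~\ref{lem_jacobi}, and define matrices indexed by $0,\ldots,k+1$,
\[
\bfK=\begin{pmatrix}\bfJ&\bfJ b\\ b^\top\bfJ&b^\top\bfJ b+\bar\sigma^2/2\end{pmatrix},\qquad\bfA=\bfK-\bfI_{k+2}.
\]
Both are tridiagonal, and $\bfK\succeq2\delta\bfI_{k+2}$ for a constant $\delta\in(0,1/2)$. Let $R=\lfloor p/\log p\rfloor$. For $1\le r\le R$ and $1\le l\le h$, let the vectors $g_{r,l}$ be independent and uniform on $\{\pm1\}^p$. For $\eta\in\{\pm1\}^R$, put
\[
z_{r,l}=\begin{cases}
R^{-1/2}v_0&l=0,\\
p^{-1/2}(g_{r,l}^\top,0)^\top&1\le l\le h,\\
R^{-1/2}\eta_rv_l&h<l\le k+1,
\end{cases}
\qquad\bfZ_r=(z_{r,0},\ldots,z_{r,k+1}),
\]
and
\begin{align}\label{eq_Omega}
\bfOmega(\eta)=\bfI_{p+1}+\sum_{r=1}^R\bfZ_r\bfA\bfZ_r^\top.
\end{align}

Let $\bfH$ be the matrix whose $hR$ columns are the random vectors $z_{r,l}$, $1\le l\le h$. Let $\mathcal E$ be the event that $\|\bfH^\top\bfH-\bfI\|_2$ and all $\|\bfH^\top v_l\|$ are at most $C/\sqrt{\log p}$; it is the sure event if $h=0$. For a suitable $C$,
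\begin{align}\label{eq_good}
\Prob(\mathcal E^c)=o(1/p).
\end{align}
Indeed, Theorem~4.6.1 in \cite{Ver} gives $\|\bfH^\top\bfH-\bfI\|_2\le C\sqrt{R/p}$ with probability at least $1-2\exp(-R)$. Also, $\E\exp\{(g_{r,l}^\top v)^2/4\}\le\sqrt2$ for $\|v\|\le1$, so Markov's inequality gives $\|\bfH^\top v_l\|^2\le4hR/p$ with probability at least $1-\exp(-R/2)$.

On $\mathcal E$, let $\bfH_\perp$ be obtained by projecting the columns of $\bfH$ onto the orthogonal complement of the vectors $v_l$. Then $\tilde\bfH=\bfH_\perp(\bfH_\perp^\top\bfH_\perp)^{-1/2}$ has orthonormal columns that are orthogonal to all $v_l$, and $\|\bfH-\tilde\bfH\|_2=o(1)$. Define $\tilde\bfZ_r$ and $\tilde\bfOmega(\eta)$ using the columns of $\tilde\bfH$ in place of those of $\bfH$. Since $\sum_r\tilde\bfZ_r\tilde\bfZ_r^\top$ is an orthogonal projection, we obtain, uniformly on $\mathcal E$ and in $\eta$,
\begin{align}\label{eq_ideal}
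\Big\|\sum_r\bfZ_r\bfZ_r^\top\Big\|_2\le1+o(1),\qquad\|\bfOmega(\eta)-\tilde\bfOmega(\eta)\|_2=o(1).
\end{align}
As $\bfA\succeq-(1-2\delta)\bfI$, it follows that
\begin{align}\label{eq_pd}
\bfI_{p+1}+\sum_{r\in\mathcal I}\bfZ_r\bfA\bfZ_r^\top\succeq(2\delta-o(1))\bfI_{p+1}\qquad\text{for all }\mathcal I\subset\{1,\ldots,R\}.
\end{align}

Let $Q_\eta$ be the law of the transcript when the $g_{r,l}$ are drawn conditionally on $\mathcal E$, and the rows are then drawn independently from $\mathcal N(0,\bfOmega(\eta))$. We prove two claims below. First, for $\eta=\pm\mathbf1=\pm(1,\ldots,1)$ and uniformly on $\mathcal E$,
\begin{align}\label{eq_parameters}
\begin{split}
&\bfI_p\preceq\bfSigma\preceq L\bfI_p,\qquad\|\beta_0\|=\|b\|+o(1),\qquad c^\top\beta_0=\pm b(0)+o(1),\\
&\sigma_\varepsilon^2=\bar\sigma^2/2+o(1),\qquad c^\top\bfSigma^{-1}c=\bfJ^{-1}(0,0)+o(1).
\end{split}
\end{align}
Second, uniformly over the procedures and over all $\eta,\eta'$ that differ in one coordinate,
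\begin{align}\label{eq_one_flip}
\TV(Q_\eta,Q_{\eta'})=o(1/R).
\end{align}

These claims imply the theorem. Since $\|b\|<1$ and $b(0)>\Delta$, \eqref{eq_parameters} shows that $Q_{\pm\mathbf1}$ is a mixture over members of $\mathcal G$ with $\pm c^\top\beta_0\ge\Delta$. Changing the $R$ signs one at a time, \eqref{eq_one_flip} gives $\TV(Q_{\mathbf1},Q_{-\mathbf1})\to0$. This proves the assertion on tests. The maximal risk of an estimator is at least
\[
\frac12\int(\Delta-\hat\theta)_+\,dQ_{\mathbf1}+\frac12\int(\Delta+\hat\theta)_+\,dQ_{-\mathbf1}\ge\Delta\{1-\TV(Q_{\mathbf1},Q_{-\mathbf1})\},
\]
and $\Delta<\rho_k$ is arbitrary.

\medskip
\textit{Proof of \eqref{eq_parameters}.}
The first $p$ coordinates of $z_{r,k+1}$ vanish. Hence only the block $\bfJ-\bfI$ of $\bfA$ contributes to $\bfSigma$ in \eqref{eq_Omega}. Now $0\preceq\bfJ-\bfI\preceq(L'-1)\bfI$, $L'<L$ and \eqref{eq_ideal} give the bounds on $\bfSigma$.

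For $\eta=\pm\mathbf1$, the matrix $\bar\bfZ=R^{-1/2}\sum_r\tilde\bfZ_r$ has orthonormal columns $\bar z_0,\ldots,\bar z_{k+1}$, with $\bar z_0=v_0$ and $\bar z_{k+1}=\pm v_{k+1}$. From $\tilde\bfZ_r^\top\bar\bfZ=R^{-1/2}\bfI_{k+2}$ we obtain
\[
\tilde\bfOmega(\eta)\bar\bfZ=\bar\bfZ+\bar\bfZ\bfA=\bar\bfZ\bfK.
\]
Let $\mathbf U$ consist of the first $p$ rows of $(\bar z_0,\ldots,\bar z_k)$; its columns are orthonormal and the first one is $c$. Under the covariance matrix $\tilde\bfOmega(\eta)$, the last identity says that
\[
\bfSigma\mathbf U=\mathbf U\bfJ,\qquad\E[XY]=\pm\mathbf U\bfJ b,\qquad\E[Y^2]=b^\top\bfJ b+\bar\sigma^2/2.
\]
Thus $\beta_0=\pm\mathbf Ub$, and the remaining four statements hold without error terms. For $\bfOmega(\eta)$ they follow from \eqref{eq_ideal}, because both matrices have bounded norm and their predictor blocks dominate $\bfI_p$.

\medskip
\textit{Proof of \eqref{eq_one_flip}.}
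Let $r$ be the coordinate in which $\eta$ and $\eta'$ differ.

\smallskip
\textit{Step 1: isolating one chain.}
Let $\bfe_0,\ldots,\bfe_{k+1}$ be the standard basis of $\R^{k+2}$. There are vectors $a_l\in\operatorname{span}\{\bfe_l,\bfe_{l+1}\}$, $0\le l\le h$, with the following property. If $\bfB=\sum_{l=0}^ha_la_l^\top$, then $\bfA-\bfB$ vanishes outside the entry $(0,0)$ and the block $\{h+1,\ldots,k+1\}^2$.

For $h=0$, take $a_0=\bfA(0,1)\bfe_0+\bfe_1$. For $h\ge1$, the block of $\bfA$ with indices $1,\ldots,h$ is positive definite by Lemma~\ref{lem_jacobi}. It remains so after a small number $a_0(1)^2>0$ is subtracted from its first diagonal entry. The Cholesky factor of the resulting matrix is lower bidiagonal. Its diagonal entries define $a_l(l)>0$ for $1\le l\le h$, and its subdiagonal entries define $a_l(l+1)$ for $1\le l<h$. It remains to put $a_0(0)=\bfA(0,1)/a_0(1)$ and $a_h(h+1)=\bfA(h,h+1)/a_h(h)$.

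The matrix $\bfZ_r(\bfA-\bfB)\bfZ_r^\top$ has norm $O(1/R)$ and depends neither on $\eta_r$ nor on $g_{r,1},\ldots,g_{r,h}$. Hence
\[
\bfOmega_{-r}=\bfOmega(\eta)-\bfZ_r\bfB\bfZ_r^\top
\]
does not depend on these variables either. By \eqref{eq_pd}, the event $\mathcal E_r=\{\bfOmega_{-r}\succeq\delta\bfI\}$ contains $\mathcal E$. On $\mathcal E_r$, the matrix $\bfOmega(\eta)$ is positive definite for both values of $\eta_r$. We condition on $\mathcal E_r$ instead of $\mathcal E$, which changes $Q_\eta$ and $Q_{\eta'}$ by $o(1/p)$ in total variation by \eqref{eq_good}. The vectors $g_{r,l}$ are then uniform and independent of the other chains.

With $\tau^2=\delta/(2h+2)$, the entries can now be represented as
\begin{align}\label{eq_split}
W_i(j)=W_i'(j)+\sum_{l=0}^h\ \sum_{l'\in\{l,l+1\}}V_{(i,j,l,l')},\qquad
V_{(i,j,l,l')}=a_l(l')\,\xi_{i,l}\,z_{r,l'}(j)+\tau N_{(i,j,l,l')}.
\end{align}
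Here the $W_i'$ are independent $\mathcal N(0,\bfOmega_{-r}-\delta\bfI)$ vectors given the other chains. All $\xi_{i,l}$ and $N_{(i,j,l,l')}$ are independent standard normal variables, independent of the $W_i'$ and of all chains. We condition on the other chains, on all $W_i'$ and on all $|\xi_{i,l}|$. Their joint law does not depend on $\eta_r$. At a further cost of $o(1/p)$, we may assume that $|\xi_{i,l}|\le\log p$ for all $i\le m$ and all $l$.

\smallskip
\textit{Step 2: reduction to binary observations.}
We define a multigraph whose vertices carry signs. There are row vertices $(i,l)$, $0\le l\le h$, with signs $\operatorname{sign}(\xi_{i,l})$. There are column vertices $[j,l]$, $1\le j\le p$, $1\le l\le h$, with signs $g_{r,l}(j)$. We call these vertices \emph{free}; their signs are independent and uniform. Two further vertices $o$ and $o'$ have signs $1$ and $\eta_r$. We write $[j,0]=o$ and $[j,h+1]=o'$ for every $j\le p+1$.

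For an index $e=(i,j,l,l')$ in \eqref{eq_split}, the number $w_e=z_{r,l'}(j)^2\le1/R$ is deterministic. If $w_e=0$, then $V_e$ is pure noise. If $w_e>0$, we regard $e$ as an edge joining $(i,l)$ and $[j,l']$, and we let $\omega_e$ be the product of the signs of its endpoints. Given all signs, the $V_e$ are independent with laws $\mathcal N(\mu_e\omega_e,\tau^2)$. The numbers $\mu_e$ are fixed by the conditioning in Step~1, and $|\mu_e|\le C\sqrt{w_e}\log p$.

Put $\theta_e=C\sqrt{w_e}(\log p)^2=o(1)$ with a large $C$. Given all signs, let $x_e\in\{\pm1\}$ be independent with means $\theta_e\omega_e$. By Lemma~\ref{lem_coin} with $B=\log p$, the variable $V_e$ can be generated from $x_e$ and independent randomness, up to a total variation error of $2\exp\{-(\log p-1)^2/(2\tau^2)\}$. There are at most $p^4$ edges, so the total error is $o(1/p)$.

Up to this error, the procedure can therefore be simulated by an algorithm that reads the variables $x_e$ adaptively. When the procedure selects $(i,j)$, the algorithm reads the edges belonging to $(i,j)$ and applies \eqref{eq_split}. After conditioning on its internal randomness, we may take this algorithm to be deterministic. Let $G$ be the set of edges that it reads.

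\smallskip
\textit{Step 3: counting paths and cycles.}
For a set $S$ of edges, write $x_S=\prod_{e\in S}x_e$, and use the same notation for other edge variables. The density of $x$ with respect to the uniform distribution is
\[
\E\prod_e(1+\theta_e\omega_ex_e)=\sum_S\theta_Sx_S\,\E[\omega_S],
\]
where the expectation is over the free signs. If a free vertex has odd degree in $S$, then $\E[\omega_S]=0$. Otherwise $\E[\omega_S]$ equals $\eta_r$ or $1$, according to whether $o'$ has odd or even degree. Half the difference between the densities for $\eta_r=1$ and $\eta_r=-1$ is therefore
\[
f(x)=\sum_{S\in\mathcal O}\theta_Sx_S,
\]
where $\mathcal O$ is the family of edge sets whose vertices of odd degree are exactly $o$ and $o'$.

The density of the algorithm's observations is the conditional expectation of the full density under the uniform distribution. Taking this expectation removes the terms with $S\not\subset G$. By Lemma~\ref{lem_adaptive} with $D=p^4$, and by Steps 1 and 2,
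\begin{align}\label{eq_tv_graph}
\TV(Q_\eta,Q_{\eta'})\le2\max_G\Big(\sum_{S\in\mathcal O,\ S\subset G}\pi_S\Big)^{1/2}+o(1/p),
\qquad\pi_e=\vartheta w_e,\quad\vartheta=C(\log p)^5.
\end{align}
The maximum runs over the edge sets generated by at most $m$ positions satisfying \eqref{eq_ends}.

Fix such a set $G$. Every $S\in\mathcal O$ is an edge-disjoint union of a simple path from $o$ to $o'$ and some cycles, where two parallel edges count as a cycle. Consequently,
\begin{align}\label{eq_path_cycle}
\sum_{S\in\mathcal O,\ S\subset G}\pi_S\le\Big(\sum_{\text{paths }P}\pi_P\Big)\exp\Big(\sum_{\text{cycles }\Gamma}\pi_\Gamma\Big),
\end{align}
where the sums run over the simple paths from $o$ to $o'$ and the cycles in $G$. The subgraph of $G$ on the free vertices has no parallel edges. It has at most $2hm$ edges, each of weight $\pi_e=\vartheta/p$, and each joins a row vertex to a column vertex. Each of $o$ and $o'$ has at most $m$ neighbors. Since $v_0$ and $v_{h+1}$ are unit vectors, the total weight of the edges from a given row vertex to $o$, or to $o'$, is at most $\vartheta/R$.

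Let $\mathbf\Pi$ be the weighted adjacency matrix of $G$, with the weights of parallel edges added. Then
\[
\|\mathbf\Pi\|_F^2\le4hm\vartheta^2/p^2+4m\vartheta^2/R^2=o(1),
\]
because $m\le p^{2-1/(k+1)}$. It follows that
\begin{align}\label{eq_cycles}
\sum_\Gamma\pi_\Gamma\le\sum_{d\ge2}\tr(\mathbf\Pi^d)\le\sum_{d\ge2}\|\mathbf\Pi\|_F^d=o(1).
\end{align}

A simple path from $o$ to $o'$ consists of an edge at $o$, an edge at $o'$, and a path through free vertices from some $(i,0)$ to some $(i',h)$. This inner path has even length $2d$. Two consecutive steps change the second index of a row vertex by at most one, so $d\ge h$.

By \eqref{eq_ends}, the edges at one of $o,o'$ have total weight at most $\vartheta m/(Rs_*)$. We count paths from that end. Once the first edge is fixed, the inner path is determined by its second, fourth, \ldots, $2d$-th edges, so there are at most $(2hm)^d$ choices. The possible last edges have total weight at most $\vartheta/R$. With the convention $0^0=1$, \eqref{eq_budget} gives
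\begin{align}\label{eq_paths}
\sum_P\pi_P\le\frac{\vartheta^2m}{R^2s_*}\sum_{d\ge h}\Big(\frac{2hm\vartheta^2}{p^2}\Big)^d
\le\frac{C(\log p)^{10(h+1)}}{R^2}\,\frac m{s_*}\Big(\frac m{p^2}\Big)^h\le\frac C{R^2\log p}.
\end{align}
Inserting \eqref{eq_path_cycle}--\eqref{eq_paths} into \eqref{eq_tv_graph} proves \eqref{eq_one_flip}. \qed

\subsection{Proof of Theorem \ref{thm_upper}}

Let $\gamma=\E[XY]=\bfSigma\beta_0$, so that $\|\gamma\|\le L$. We construct estimators $\hat\mu_0,\ldots,\hat\mu_k$ such that, uniformly over $\mathcal P$,
\begin{align}\label{eq_moments}
\E[\hat\mu_l]=c^\top\bfSigma^{l+1}\beta_0,\qquad\Var(\hat\mu_l)\le C/\log p.
\end{align}
They use at most $p/\log p$ rows, and the expected number of entries read is at most $Cm/\log p$.

This suffices. The polynomial $P(\lambda)=\rho_{k+1}T_{k+1}\big(\frac{L+1-2\lambda}{L-1}\big)$ satisfies $P(0)=1$ and $|P|\le\rho_{k+1}$ on $[1,L]$. Write $1-P(\lambda)=\sum_{l=0}^k\kappa_l\lambda^{l+1}$ and put $\tilde\theta=\sum_l\kappa_l\hat\mu_l$. Then
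\[
|\E[\tilde\theta]-c^\top\beta_0|=|c^\top P(\bfSigma)\beta_0|\le\rho_{k+1},\qquad\Var(\tilde\theta)\le C/\log p.
\]
Let $\hat\theta=\tilde\theta$, unless the computation would exceed the budget, in which case we stop and return $\hat\theta=0$. By Markov's inequality this has probability at most $C/\log p$, and the error is then at most one. The risk bound follows. The constructions below use only inner products, averages and medians of quantities formed from the entries read, and $O(p\log p)$ further operations. This gives the bound on the running time.

\medskip
\textit{Proof of \eqref{eq_moments} in case (a).}
Put $s=\|c\|_1^2$ and $q=\lceil m_k(s)(\log p)^4/p\rceil$. Then $(\log p)^4\le q\le p/(\log p)^3$. Let $N$ be the largest number of the form $q2^t$, $t\in\{0,1,\ldots\}$, that does not exceed $p/(\log p)^3$.

We first sparsify $c$. Keep each coordinate $j$ independently with probability
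\[
\min\big\{1,\ q\,c(j)^2+q|c(j)|/\|c\|_1\big\},
\]
divide the retained coordinates by their probabilities, and set the others to zero. The resulting vector $\phi_0$ satisfies $\Var(\phi_0(j))\le q^{-1}\min\{1,|c(j)|\,\|c\|_1\}$. Therefore
\[
\E[\phi_0]=c,\qquad\Cov(\phi_0)\preceq q^{-1}\bfI_p,\qquad\E\|\phi_0\|^2\le1+s/q,\qquad\E\|\phi_0\|_0\le2q.
\]
For $l=1,\ldots,k$, let $\phi_l$ be the output of Lemma~\ref{lem_product}, applied to $\phi_{l-1}$ with fresh rows. The lemma gives $\E[\|\phi_l\|^2\mid\phi_{l-1}]\le(L^2+Cp/q)\|\phi_{l-1}\|^2$. Hence, for $0\le l\le k$,
\begin{align}\label{eq_norms}
\E\|\phi_l\|^2\le C(p/q)^l(1+s/q),\qquad\E\|\phi_l\|_0\le Cpq/N.
\end{align}

Let $\hat\mu_l$ be the average of $Y_iX_i^\top\phi_l$ over $N$ fresh rows. This requires $N(\|\phi_l\|_0+1)$ entries. We have the decomposition into martingale differences
\begin{align}\label{eq_martingale}
\hat\mu_l-\gamma^\top\bfSigma^lc
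=\gamma^\top\bfSigma^l(\phi_0-c)+\sum_{i=1}^l\gamma^\top\bfSigma^{l-i}(\phi_i-\bfSigma\phi_{i-1})+(\hat\mu_l-\gamma^\top\phi_l).
\end{align}
So $\hat\mu_l$ has the required mean. By Lemma~\ref{lem_product}, \ref{ass_mom} and \eqref{eq_norms},
\[
\Var(\hat\mu_l)\le\frac Cq+\frac Cq\sum_{i=1}^l\E\|\phi_{i-1}\|^2+\frac MN\E\|\phi_l\|^2
\le\frac Cq+\frac CN\Big(\frac pq\Big)^k\Big(1+\frac sq\Big).
\]
The two terms in \eqref{eq_mk} give, respectively,
\[
\Big(\frac pq\Big)^k\le\frac p{(\log p)^4},\qquad
\Big(\frac pq\Big)^k\frac sq=\Big(\frac pq\Big)^{k+1}\frac sp\le\frac p{(\log p)^4}.
\]
Since $N\ge p/\{2(\log p)^3\}$, the variance is at most $C/\log p$.

By Lemma~\ref{lem_product} and \eqref{eq_norms}, the expected number of entries read is at most
\[
Cpq(\log p)^2\le Cm_k(s)(\log p)^6\le Cm/\log p.
\]
The number of rows is at most $CN\log p\le p/\log p$.

\medskip
\textit{Proof of \eqref{eq_moments} in case (b).}
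Read $k+1$ batches of $q=\lceil p^{k/(k+1)}\log p\rceil$ complete rows. This takes at most $Cm/\log p$ entries and fewer than $p/\log p$ rows. Put $\phi_0=c$. For $1\le l\le k$, let $\phi_l$ be the average of $X_iX_i^\top\phi_{l-1}$ over batch $l$. For $0\le l\le k$, let $\hat\mu_l$ be the average of $Y_iX_i^\top\phi_l$ over the last batch. By \ref{ass_mom},
\[
\E[\phi_l\mid\phi_{l-1}]=\bfSigma\phi_{l-1},\qquad\Cov(\phi_l\mid\phi_{l-1})\preceq Mq^{-1}\|\phi_{l-1}\|^2\bfI_p.
\]
Hence $\E\|\phi_l\|^2\le C(p/q)^l$. Now \eqref{eq_martingale} gives the required mean, and $\Var(\hat\mu_l)\le Cp^k/q^{k+1}\le C/\log p$. \qed

\subsection{Proof of Corollary \ref{cor_staircase}}

As $\mathcal G\subset\mathcal P$, both theorems apply to both classes. In part (a), the exponent of $m_k(s)$ is $\max\{2-1/k,(\nu+2k)/(k+1)\}$. It is smaller than $\alpha$ if $k<x$ and larger than $\alpha$ if $k>x$. Apply Theorem~\ref{thm_lower}(a) with $k=\lceil x\rceil$ and Theorem~\ref{thm_upper}(a) with $k=\lceil x\rceil-1$. If the latter integer is zero, use Theorem~\ref{thm_upper}(b) instead.

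Similarly, $2-1/(k+1)$ is smaller than $\alpha$ if $k<y$ and larger than $\alpha$ if $k>y$. Part (b) of the two theorems therefore gives the limit of $\mathcal R_{\mathrm{row}}$. Finally, $k=\lceil y\rceil+1$ satisfies $2-1/k>\alpha$, so Theorem~\ref{thm_lower}(a) applies with this $k$ for every $c$. \qed

\subsection{Proof of Corollary \ref{cor_consistency}}

\textit{Part (a).} If $\liminf\log m/\log p\ge2$, then Theorem~\ref{thm_upper}(b) applies for every fixed $k$, and $\rho_{k+1}\to0$ as $k\to\infty$. Otherwise $m\le p^{2-\zeta}$ along a subsequence, for some $\zeta>0$. Along this subsequence, Theorem~\ref{thm_lower}(a) applies with any $k>1/\zeta$.

\medskip
\textit{Part (b).} Use the construction of Section~\ref{sec_proof_lower} with $p+1$ predictors, $c=(1,0,\ldots,0)^\top$, budget $2m$ and $k>1/\zeta$. Form a new regression problem with predictors $X(2),\ldots,X(p+1)$ and response $\lambda\{Y+X(1)\}$. For a small constant $\lambda>0$, this response has variance at most $\min\{1,\bar\sigma^2\}$, so the new problem belongs to $\mathcal G$. Each of its entries can be computed from at most two original entries. Its error variance is
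\[
\lambda^2\Big\{\sigma_\varepsilon^2+\frac{(1+c^\top\beta_0)^2}{c^\top\bfSigma^{-1}c}\Big\}.
\]
By \eqref{eq_parameters}, this has different limits for $\eta=\mathbf1$ and $\eta=-\mathbf1$. Since $\TV(Q_{\mathbf1},Q_{-\mathbf1})\to0$, the maximal risk stays bounded away from zero. \qed

\section{Auxiliary results}

The first lemma is the only place where adaptivity has to be controlled. For a fixed set $G$, the Cauchy--Schwarz inequality gives the bound with $\Lambda=1$.

\begin{lemma}\label{lem_adaptive}
Let $E$ be a set with at most $D$ elements, where $D\ge2$, and let $x$ be uniform on $\{\pm1\}^E$. A deterministic algorithm reads coordinates of $x$ adaptively and stops with a set $G\subset E$ of coordinates read. Suppose that $G$ always belongs to a family $\mathfrak G$. Then, for every function $f(x)=\sum_{S\subset E}f_Sx_S$, where $x_S=\prod_{e\in S}x_e$,
\[
\E\Big|\sum_{S\subset G}f_Sx_S\Big|\le2\max_{G'\in\mathfrak G}\Big(\sum_{S\subset G'}\Lambda^{|S|}f_S^2\Big)^{1/2},\qquad\Lambda=6\log(2D^2).
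\]
\end{lemma}

\begin{proof}
We may assume that no coordinate is read twice. Let $G_t$ be the set read in the first $t$ steps, with $G_t=G$ after the algorithm has stopped. For any function $f$, define
\[
V_t(f)=\sum_{S\subset G_t}\Lambda^{|S|}f_S^2,\qquad F_t(f)=V_t(f)^{-1/2}\sum_{S\subset G_t}f_Sx_S,
\]
with the convention $0/0=0$. Put $a=2\log(2D^2)\ge2$, so that $\Lambda=3a$. Let
\[
B=\sup_f\max_{0\le t\le D}\E|F_t(f)|^a.
\]
This number is finite, because $|F_t(f)|\le2^{D/2}$ by the Cauchy--Schwarz inequality.

Write $\partial_ef=\sum_{S\not\ni e}f_{S\cup\{e\}}x_S$. If coordinate $e$ is read at step $t$, then $V_t(f)=V_{t-1}(f)+\Lambda V_{t-1}(\partial_ef)$ and
\[
F_t(f)=\sqrt{1-w}\,F_{t-1}(f)+x_e\sqrt{w/\Lambda}\,F_{t-1}(\partial_ef),\qquad w=\frac{\Lambda V_{t-1}(\partial_ef)}{V_t(f)}\in[0,1].
\]
Given the first $t-1$ observations, $x_e$ is a uniform sign and all other quantities on the right are fixed. We use the two-point inequality of \cite{Bon}, which states that $\E|y+x_ez|^a\le\{y^2+(a-1)z^2\}^{a/2}$ for real $y,z$ and $a\ge2$. Writing $\E_{t-1}$ for the conditional expectation, we obtain
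\begin{align*}
\E_{t-1}|F_t(f)|^a
&\le\big\{(1-w)F_{t-1}(f)^2+w\,F_{t-1}(\partial_ef)^2/3\big\}^{a/2}\\
&\le|F_{t-1}(f)|^a+3^{-a/2}\sum_{e'\in E}|F_{t-1}(\partial_{e'}f)|^a.
\end{align*}
The second inequality holds because a convex combination is at most the larger of its terms. The resulting bound is also true after the algorithm has stopped.

Take expectations, sum over $t$ and use $|F_0(f)|\le1$. This yields
\[
B\le1+D^23^{-a/2}B\le1+B/2,
\]
so $B\le2$. Hence $\E|F_D(f)|\le2$. The assertion follows by bounding $V_D(f)$ by its largest possible value.
\end{proof}

The next lemma is a standard device from reductions between testing problems; compare \cite{MW}.

\begin{lemma}\label{lem_coin}
Let $\tau>0$, $|\mu|\le1$, $B>1$ and $\theta\in(0,1]$ satisfy $|\mu|B/\tau^2\le\theta$. There are probability measures $K_1,K_{-1}$ on $\R$ such that, for both $\omega\in\{\pm1\}$,
\[
\TV\Big(\frac{1+\theta\omega}2K_1+\frac{1-\theta\omega}2K_{-1},\ \mathcal N(\mu\omega,\tau^2)\Big)\le2\exp\Big(-\frac{(B-1)^2}{2\tau^2}\Big).
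\]
\end{lemma}

\begin{proof}
Let $F_\omega$ be the law $\mathcal N(\mu\omega,\tau^2)$ conditioned on $[-B,B]$, and put $\bar F=(F_1+F_{-1})/2$. Then $dF_\omega=(1+\omega u)\,d\bar F$, where $u(y)=\tanh(\mu y/\tau^2)$. We have $|u|\le\theta$ on $[-B,B]$ and $\int u\,d\bar F=0$. Hence $dK_{\pm1}=(1\pm u/\theta)\,d\bar F$ defines probability measures, and the mixture in the statement equals $F_\omega$. The Gaussian tail bound completes the proof.
\end{proof}

\begin{lemma}\label{lem_jacobi}
Let $k\ge1$ and $0<\Delta<\rho_k$. There exist $L'\in(1,L)$, a symmetric tridiagonal matrix $\bfJ$ and a vector $b$, both indexed by $0,\ldots,k$, such that
\[
\bfI\preceq\bfJ\preceq L'\bfI,\qquad\|b\|<1,\qquad b(0)>\Delta,\qquad(\bfJ b)(l)=0\quad\text{for }l<k.
\]
Moreover, the block of $\bfJ-\bfI$ with indices $1,\ldots,k$ is positive definite.
\end{lemma}

\begin{proof}
Choose $L'\in(1,L)$ such that $\rho=1/T_k\big(\frac{L'+1}{L'-1}\big)>\Delta$. The polynomial $T(\lambda)=T_k\big(\frac{L'+1-2\lambda}{L'-1}\big)$ takes the values $(-1)^j$ at points $1=\lambda_0<\cdots<\lambda_k=L'$. The Lagrange weights $\nu_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ have signs $(-1)^j$. They satisfy $\sum_j\nu_jP(\lambda_j)=P(0)$ for all polynomials $P$ of degree at most $k$. Taking $P=T$ gives $\sum_j|\nu_j|=1/\rho$.

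Let $\mathbf D=\operatorname{diag}(\lambda_0,\ldots,\lambda_k)$, and define unit vectors by $y(j)=(\rho|\nu_j|)^{1/2}$ and $y'(j)=(-1)^jy(j)$. Then
\[
y^\top y'=\rho,\qquad y^\top\mathbf D^ly'=0\quad\text{for }1\le l\le k.
\]
The vectors $y,\mathbf Dy,\ldots,\mathbf D^ky$ are linearly independent, because the $\lambda_j$ are distinct and no $y(j)$ vanishes. The Gram--Schmidt process turns them into an orthonormal basis whose first vector is $y$. In this basis, $\mathbf D$ is represented by a symmetric tridiagonal matrix $\bfJ$, and $\mathbf Dy'$ is orthogonal to the first $k$ basis vectors. Let $b$ be the coordinate vector of $ty'$, where $\Delta/\rho<t<1$. This gives the four displayed properties.

Finally, the kernel of $\mathbf D-\bfI$ is spanned by a vector that is not orthogonal to $y$. So $\mathbf D-\bfI$ is positive definite on the orthogonal complement of $y$.
\end{proof}

The last lemma provides an unbiased estimate of $\bfSigma\phi$ that has the accuracy of an average over $q$ complete rows and is, in addition, sparse.

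\begin{lemma}\label{lem_product}
Let \ref{ass_cov} and \ref{ass_mom} hold, and let $N=q2^{t_*}\le p$ with integers $p\geq2$, $q\ge1$ and $t_*\ge0$. There is an algorithm that maps any given $\phi\in\R^p$ to a random vector $\hat\psi$ with
\[
\E[\hat\psi]=\bfSigma\phi,\qquad\Cov(\hat\psi)\preceq\frac Cq\|\phi\|^2\bfI_p,\qquad\E\|\hat\psi\|_0\le\frac{Cpq}N.
\]
It uses at most $CN\log p$ rows, and it reads at most $C(N\|\phi\|_0+pq\log p)\log p$ entries in expectation.
\end{lemma}

\begin{proof}
If $\phi=0$, return zero. Otherwise we may assume by scaling that $\|\phi\|=1$. Put $\psi=\bfSigma\phi$ and $Z=XX^\top\phi$. Then $\|\psi\|\le L$, $\E[Z]=\psi$ and $\E[(v^\top Z)^2]\le M\|v\|^2$ for all $v$.

Let $\ell$ be the smallest odd integer that is at least $16\log p$. For each level $t=0,\ldots,t_*$, reserve $\ell+1$ batches of $q2^t$ rows, all batches being disjoint. Denote the corresponding averages of $Z$ by $\bar Z_{t,0},\ldots,\bar Z_{t,\ell}$. Let $A_t(j)$ be the median of $\bar Z_{t,1}(j),\ldots,\bar Z_{t,\ell}(j)$, and put $d_t=2\{M/(q2^t)\}^{1/2}$. The inequalities of Chebyshev and Hoeffding give
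\begin{align}\label{eq_median}
\Prob\big(|A_t(j)-\psi(j)|>d_t\big)\le\exp(-\ell/8)\le p^{-2}.
\end{align}
Let $t_j$ be the first level $t<t_*$ with $|A_t(j)|>2d_t$, and let $t_j=t_*$ if there is none. With independent uniform variables $U_j$ on $[0,1]$, define
\[
\tilde\psi(j)=\bar Z_{t_j,0}(j),\qquad\hat\psi(j)=2^{t_j}\mathds1\{U_j\le2^{-t_j}\}\,\tilde\psi(j).
\]

To compute $\hat\psi$, read the columns in the support of $\phi$ in all reserved rows. In addition, read column $j$ at the levels $t$ with $U_j\le2^{-t}$. These entries determine whether $t_j$ is one of those levels. If it is, they determine $\hat\psi(j)$; otherwise $\hat\psi(j)=0$. The number of rows is at most $2N(\ell+1)$. The expected number of entries is at most
\[
\sum_{t=0}^{t_*}(\ell+1)q2^t\big(\|\phi\|_0+p2^{-t}\big)\le(\ell+1)\big\{2N\|\phi\|_0+pq(t_*+1)\big\}.
\]

By \eqref{eq_median} and summation of geometric series,
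\begin{align}
\E[2^{-t_j}]&\le2^{-t_*}+\sum_{t:\ d_t<|\psi(j)|}2^{-t}+\frac2{p^2}\le\frac qN+\frac{q\psi(j)^2}{2M}+\frac2{p^2},\label{eq_support}\\
\psi(j)^2\,\E[2^{t_j}-1]&=\psi(j)^2\sum_{t<t_*}2^t\,\Prob(t_j>t)
\le\psi(j)^2\Big(\sum_{t<t_*:\ 3d_t\ge|\psi(j)|}2^t+\frac{2^{t_*}}{p^2}\Big)\le\frac{72M+L^2}q.\label{eq_weights}
\end{align}
Summing \eqref{eq_support} over $j$ proves the bound on $\E\|\hat\psi\|_0$.

The levels $t_j$ are independent of the vectors $\bar Z_{t,0}$. Given these levels, $\tilde\psi$ has mean $\psi$, and its coordinates split into independent blocks, one for each level. The block of level $t$ has covariance matrix at most $M(q2^t)^{-1}\bfI$. Therefore $\E[\tilde\psi]=\psi$ and $\Cov(\tilde\psi)\preceq Mq^{-1}\bfI_p$.

Given all the data, the coordinates of $\hat\psi-\tilde\psi$ are independent and centered. This vector is therefore uncorrelated with $\tilde\psi$ and has a diagonal covariance matrix. By \eqref{eq_weights}, its $j$-th diagonal entry is
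\[
\E\big[(2^{t_j}-1)\tilde\psi(j)^2\big]\le\E\Big[(2^{t_j}-1)\Big(\psi(j)^2+\frac M{q2^{t_j}}\Big)\Big]\le\frac Cq.
\]
This proves the assertions on the mean and the covariance matrix of $\hat\psi$.
\end{proof}

\end{document}
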